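# The Optimal Rate of Single-Sample Prophet Inequalities with Overbooking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\ell$-out-of-$k$ prophet problem, a decision maker accepts up to $k$ awards from a sequence of independent awards and is paid the sum of the best $\ell$ of them. Ezra, Feldman and Nehama showed that one sample from each distribution suffices for a competitive ratio of $1-\ell e^{-\Theta((k-\ell)^2/k)}$. We study the optimal *loss*, that is, one minus the best ratio of any single-sample algorithm.

For all $\ell\le k$, we show that this loss is $e^{-I(\ell,k)}$ up to a factor polynomial in $k$. The exponent $I$ is explicit and is attained by a single threshold. In particular, the loss is $2^{-(0.2938\ldots+o(1))k}$ when $\ell=o(k)$. For $k-\ell\le k^{3/4}$, we determine the loss up to a constant factor: it is
$$\Theta\!\left(\frac{\exp\big(-(\sqrt k-\sqrt\ell)^2/4\big)}{\sqrt k+k-\ell}\right).$$
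This is attained by an algorithm that reserves slots for the highest awards. The algorithms work in every arrival order, and the impossibility results apply to all randomized single-sample algorithms.

## 1 Introduction

Suppose that $n$ non-negative awards are shown to a decision maker one at a time. She must accept or reject each award before seeing the next. She is compared with a prophet who sees all the awards in advance.

*Prophet.* The awards are drawn independently from distributions $D_1,\dots,D_n$. If these are known and both players choose $\ell$ awards, the best competitive ratio is $1-\Theta(1/\sqrt\ell)$ [2, 8]. Azar, Kleinberg and Weinberg [4] achieved a loss of the same order given only one sample from each distribution.

*Overbooking.* Ezra, Feldman and Nehama [7] let the decision maker accept $k\ge\ell$ awards and keep the best $\ell$, as an airline does when it sells more tickets than it has seats. Their main theorem uses the $\frac{\ell+k}{2}$-th highest sample as a threshold, and its proof bounds the loss by
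$$4\ell\, e^{-(k-\ell)^2/(32k)}.$$
They also show that every single-sample algorithm loses at least $2^{-(2k+1)}/(k+1)$.

These bounds leave a large gap. For $k=2\ell$, the two exponents are about $0.016\ell$ and $2.77\ell$. For $k-\ell=o(\ell)$, they have different orders of magnitude. When $k-\ell$ is much smaller than $\sqrt{\ell\ln\ell}$, the guarantee is vacuous. We find the exact exponent for all $\ell$ and $k$, and the exact order of the loss when $k-\ell\le k^{3/4}$.

### 1.1 Our Model

We use the model of [7]. Let $1\le\ell\le k$, and let $D=D_1\times\dots\times D_n$ be a product of distributions on $[0,\infty)$ with finite means. A *single-sample algorithm* receives a vector of samples drawn from $D$. It then sees an independent vector of awards $\mathbf v\sim D$ online and irrevocably accepts at most $k$ of them.

Let $\mathrm{top}^\ell$ denote the sum of the $\ell$ largest members of a collection, or of all members if there are fewer. An algorithm has *loss at most $\varepsilon$* if, for every $n$ and $D$,
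$$\mathbb E[\mathrm{top}^\ell(\text{accepted awards})]\ge(1-\varepsilon)\,\mathbb E[\mathrm{top}^\ell(\mathbf v)].$$
Let $\varepsilon^*(\ell,k)$ be the infimum of the achievable losses. It is non-increasing in $k$.

Our positive results hold even if the arrival order is chosen after all values and coins are drawn. Our negative results hold even if the order is fixed and known, and the samples are labeled.

Throughout, $c,C>0$ are absolute constants that may change from line to line. We write
$$d=k-\ell,\qquad z=\sqrt k-\sqrt\ell,\qquad\text{so that}\quad z\sqrt k\le d\le2z\sqrt k .$$

### 1.2 Our Results and Techniques

Define
$$J(a,b)=a\ln\frac{2a}{a+b}+b\ln\frac{2b}{a+b}.$$
This is the large-deviation cost of seeing $a$ heads and $b$ tails in fair coin tosses. Since $\partial_aJ=\ln\frac{2a}{a+b}$, on $[\ell,k]$ the function $J(\cdot,\ell)$ increases from zero and $J(\cdot,k)$ decreases to zero. Let $\tau\in[\ell,k]$ be the point where they meet, and set
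$$I=I(\ell,k)=J(\tau,\ell)=J(\tau,k).$$
We will see that $I\ge d^2/(16k)$. Table 1 summarizes the results, with theorem numbers in parentheses.

| | Achievable loss | Unavoidable loss |
|---|---|---|
| All $\ell\le k$, from [7] | $4\ell e^{-d^2/(32k)}$ | $2^{-(2k+1)}/(k+1)$ |
| All $\ell\le k$ | $4e^{-I}$ (2.2) and $Ce^{-I}/\sqrt k$ (2.6) | $ce^{-I}/k^{9}$ (2.5) |
| $d\le k^{3/4}$ | $Ce^{-z^2/4}/(\sqrt k+d)$ (2.6) | $ce^{-z^2/4}/(\sqrt k+d)$ (2.10) |

*Table 1: Bounds on the loss of single-sample algorithms.*

**Theorem [all $\ell\le k$, positive result]:** Using the $\lceil\tau\rceil$-th highest sample as a threshold gives loss at most $4e^{-I}$.

This is the algorithm of [7] with a different threshold and a sharper analysis. The next result shows that its exponent cannot be improved by adapting to the awards or by using their numerical values.

**Theorem [all $\ell\le k$, negative result]:** Every single-sample algorithm has loss at least $ck^{-9}e^{-I}$.

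We show the algorithm about $\tau$ positive samples and $k+1$ increasing positive awards, so it must reject one of them. We then switch to a future in which the rejected award is among the best $\ell$. Because $J(\tau,\ell)=J(\tau,k)$, this scenario has the same large-deviation cost wherever the switch occurs.

For $k=2\ell$ the exponent is $I\approx0.0428\ell$. For $\ell=1$ and large $k$ it is about $0.2037k$. In the latter case, known distributions allow loss $e^{-k/e+o(k)}$ [9], so having only one sample increases the loss by an exponential factor.

**Theorem [reserved slots, positive result]:** For all $\ell\le k$, some single-sample algorithm has loss $O(e^{-I}/\sqrt k)$. If $d\le k^{3/4}$, loss $O\big(e^{-z^2/4}/(\sqrt k+d)\big)$ is achievable.

A single threshold may use up its capacity just before a very large award arrives. We protect the highest awards by giving each dyadic range of ranks its own reserve. Such an award is lost only if its reserve and the common pool both overflow.

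**Theorem [$d\le k^{3/4}$, negative result]:** In this range, every single-sample algorithm has loss $\Omega\big(e^{-z^2/4}/(\sqrt k+d)\big)$.

Here we force many rejections and charge them to one of three instances, according to when they occur. For $d>k^{3/4}$, a factor polynomial in $k$ remains between our bounds.

### 1.3 Related Work

The case $\ell=1$ with known distributions goes back to Assaf and Samuel-Cahn [3]. Their bound was improved in [7], by Harb [10], and by Har-Peled, Harb and Livanos [9]. These algorithms use the distribution of the maximum.

For $\ell=k$, the rehearsal algorithm of [4] has loss $O(1/\sqrt k)$. This already implies the case $d=O(\sqrt k)$ of Theorem 2.6. Rubinstein, Wang and Weinberg [12] obtained the optimal ratio $1/2$ for $\ell=k=1$, and Nuti and Westbrook [11] analyzed static single-sample prices for $\ell=k$. Recent single-sample results for matroids and combinatorial valuations include [1, 6].

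Several of our tools are borrowed. Conditioning on unordered sample–award pairs appears in [4, 7, 12], and the decomposition into levels follows [7]. The random-walk view, and slots whose thresholds are sample order statistics, come from [4]. Poisson models are used for $\ell=1$ in [9, 10]. We also use exponential tilting as in Bahadur and Rao [5], and the cyclic-shift argument of Spitzer [13].

## 2 $\ell$-out-of-$k$ Prophet Inequalities

We first record some properties of the exponent.

**Lemma 2.1.**

1. We have $\ell+d/4\le\tau\le\ell+d/2$ and $I\ge d^2/(16k)$.
2. For $x\in[\ell,k]$ and $b\in\{\ell,k\}$, we have $J(x,b)=(\sqrt x-\sqrt b)^2+O(d^4/k^3)$. Consequently, $I=z^2/4+O(d^4/k^3)$.

*Proof.* With $u=(a-b)/(a+b)$,
$$J(a,b)=(a+b)\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\qquad\text{so}\qquad \frac{(a-b)^2}{2(a+b)}\le J(a,b)\le\ln2\cdot\frac{(a-b)^2}{a+b}.$$
At $x=\ell+d/2$, termwise comparison gives $J(x,\ell)\ge J(x,k)$. At $x=\ell+d/4$ we have $x+k\le5(x+\ell)$, so
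$$J(x,k)\ge\frac9{10}\cdot\frac{(d/4)^2}{x+\ell}\ge J(x,\ell).$$
This locates $\tau$, and gives $I=J(\tau,k)\ge(d/2)^2/(4k)$.

For the second part, $(\sqrt a-\sqrt b)^2=(a+b)(1-\sqrt{1-u^2})$ differs from $J(a,b)$ by $O((a+b)u^4)$. For the pairs in question this is $O(d^4/k^3)$. Finally, use $I=\max_{x\in[\ell,k]}\min\{J(x,\ell),J(x,k)\}$. ∎

### 2.1 Single-Threshold Algorithm

We break ties by attaching an independent uniform number to each sample and each award. The *rank* of an award is the number of samples above it. Given an integer $t\in[\ell,k]$, an award is *eligible* if its rank is less than $t$.

> **Algorithm $\mathtt{ALG}^t$.** Accept the first $k$ eligible awards.

**Theorem 2.2.** For all $\ell\le k$, the loss of $\mathtt{ALG}^{\lceil\tau\rceil}$ is at most $4e^{-I}$.

For the analysis, condition on the $n$ unordered pairs consisting of a sample and its award, including their tie-breakers. Sort the $2n$ entries as $Y_1\ge\dots\ge Y_{2n}$. Let $\xi_j=1$ if the $j$-th entry is an award, and $\xi_j=-1$ otherwise. The two entries of a pair, called *partners*, have opposite signs. Different pairs are oriented independently and uniformly.

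Extend the sequence by infinitely many fictitious entries of value zero, with independent fair signs and no partners. Fictitious awards arrive last, so they do not affect decisions about real awards.

The sum $W_m=\xi_1+\dots+\xi_m$ consists of at most $m$ independent fair signs, because partners cancel. Let $N_s$ be the number of awards of rank less than $s$, and let $N=N_t$. For integers $s\ge1$ and $a\ge0$,
$$N_s>a\iff W_{s+a}>a-s.\tag{1}$$
Both sides say that the first $s+a$ entries include more than $a$ awards.

**Lemma 2.3.** Consider an algorithm that accepts only eligible awards. Let $R_m$ be the number of eligible awards among the first $m$ entries that it rejects. Suppose that, for every choice of pairs and every $m$,
$$\mathbb E\min(\ell,R_m)\le\delta\min(\ell,m)\qquad\text{and}\qquad\mathbb E(\ell-N)^+\le\delta'\ell .$$
Then its loss is at most $2(\delta+\delta')$.

*Proof.* Among the first $m$ entries, let $B_m$ count the awards and $A_m$ the accepted awards. The prophet earns $\sum_{m\le2n}(Y_m-Y_{m+1})\min(\ell,B_m)$. The algorithm earns the same expression with $A_m$ in place of $B_m$.

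We have $A_m=\min(B_m,N)-R_m$, and $B_m\le N$ when $m\le t$. Hence
$$\min(\ell,B_m)-\min(\ell,A_m)\le(\ell-N)^+\mathbf 1_{m>t}+\min(\ell,R_m).$$
Since $t\ge\ell$, the right side has expectation at most $(\delta+\delta')\min(\ell,m)$.

The variables $B_m$ and $m-B_m$ have the same law, and $\min(\ell,B_m)+\min(\ell,m-B_m)\ge\min(\ell,m)$. Thus $\mathbb E\min(\ell,B_m)\ge\frac12\min(\ell,m)$. Sum over $m$ with weights $Y_m-Y_{m+1}$, and average over the pairs. ∎

**Lemma 2.4.** Let $W$ be a sum of at most $m$ independent fair signs, where $m\ge1$. For $\lambda\ge0$ and real $y$,
$$\Pr[W\ge y]\le(\cosh\lambda)^me^{-\lambda y}.$$
If $0<\lambda\le1$, the bound also holds with an additional factor $C/(\lambda\sqrt m)$.

*Proof.* The first bound is Markov's inequality applied to $e^{\lambda W}$. For the second, add independent signs to obtain a sum $W'$ of exactly $m$ signs. By symmetry, $\Pr[W\ge y]\le2\Pr[W'\ge y]$. Moreover,
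$$\Pr[W'=x]=(\cosh\lambda)^me^{-\lambda x}\,\widetilde\Pr[W'=x],$$
where under $\widetilde\Pr$ each sign is positive with probability $e^\lambda/(2\cosh\lambda)\in[0.5,0.9]$. These binomial point masses are at most $C/\sqrt m$. Sum the geometric series over $x\ge y$. ∎

We use this lemma together with the identity
$$(\cosh\lambda)^{a+b}e^{-\lambda(b-a)}=e^{-J(a,b)}\qquad\text{for }0<a\le b,\quad\lambda=\tfrac12\ln(b/a).\tag{2}$$

*Proof of Theorem 2.2.* Let $t=\lceil\tau\rceil$. By (1), (2) and Lemma 2.4,
$$\Pr[N\le\ell]=\Pr[-W_{t+\ell}\ge t-\ell]\le e^{-J(t,\ell)}\le e^{-I}.$$
Taking $\lambda=\frac12\ln(k/\tau)$ and using parity in (1),
$$\Pr[N>k]=\Pr[W_{t+k}\ge k-t+2]\le e^{-J(\tau,k)}(e^\lambda\cosh\lambda)^{t-\tau}e^{-2\lambda}\le e^{-I}.$$
Since $R_m\le m\mathbf 1_{N>k}$, Lemma 2.3 applies with $\delta=\delta'=e^{-I}$. ∎

The exponent $I$ is the best possible.

**Theorem 2.5.** For all $\ell\le k$, we have $\varepsilon^*(\ell,k)\ge ck^{-9}e^{-I}$.

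Both of our negative results use the following instances. Divide $[0,1]$ into $n$ consecutive cells, and give each cell a positive value. A finite point set defines a vector whose $i$-th coordinate is the value of cell $i$ if that cell contains a point, and zero otherwise. A set $S$ defines the samples, and a set $V$ defines the awards, which arrive from left to right. We write $S[0,x]$, $V(x,1]$, and so on for the numbers of points in intervals.

Fix a real $t\in[\ell,k]$. For $x\in[0,1]$, define two laws under which $S$ and $V$ are independent Poisson processes.

- Under $P_x$, both have rate $(t+k)/2$ on $[0,x]$ and rate $(t+\ell)/2$ on $(x,1]$.
- Under $Q_x$, the process $S$ has rate $t$ throughout, while $V$ has rate $k$ on $[0,x]$ and rate $\ell$ on $(x,1]$.

Each $P_x$ is a valid instance, since the two vectors are independent draws from one product distribution. The laws $Q_x$ serve only in the analysis. For $b\in\{\ell,k\}$, put
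$$\alpha_b=\ln\frac{t+b}{2t},\qquad\beta_b=\ln\frac{t+b}{2b},\qquad\text{so that}\quad t\alpha_b+b\beta_b=-J(t,b).$$
The total intensities under $P_x$ and $Q_x$ agree. The Poisson likelihood ratio is therefore $dP_x/dQ_x=e^{\Phi_x}$, where
$$\Phi_x=\alpha_kS[0,x]+\beta_kV[0,x]+\alpha_\ell S(x,1]+\beta_\ell V(x,1].\tag{3}$$
We call the difference between the prophet's and the algorithm's payoffs the *regret*.

*Proof of Theorem 2.5.* Take $t=\tau$ and $n=(k+1)^2$ equal cells, and give cell $i$ the value $i$. Let $S,V,V'$ be independent Poisson processes of rates $\tau,k,\ell$. The *$i$-th hybrid* has samples $S$, and takes its awards from $V$ in the first $i$ cells and from $V'$ afterwards. Its law is $Q_{i/n}$. Let $\varphi_i$ be the value of $\Phi_{i/n}$ on this hybrid.

Let $\mathcal A$ be the event that $|S|=\lceil\tau\rceil$, $|V|=k+1$, $|V'|=\ell-1$, and no two points of $V$ share a cell. Stirling's formula and $\binom{k+1}2/n\le\frac12$ give $\Pr[\mathcal A]\ge ck^{-3/2}$. Since $\alpha_\ell\le0\le\alpha_k$, on $\mathcal A$ we have
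$$\varphi_n\ge-I+\beta_k\ge-I-\ln2,\qquad\varphi_0\ge-I+\alpha_\ell-\beta_\ell\ge-I-\ln(k/\ell).$$

The increment $\varphi_i-\varphi_{i-1}$ is a fixed function of the three point counts in cell $i$. Conditioned on $\mathcal A$, the sequence of increments has a law invariant under cyclic shifts. Every sequence of $n$ reals with sum $\sigma$ has a cyclic shift whose $i$-th partial sum is at least $i\sigma/n$ for all $i$. To find it, subtract $\sigma/n$ from each term and start just after a smallest partial sum.

Thus, given $\mathcal A$, all $\varphi_i$ are at least $\min(\varphi_0,\varphi_n)$ with probability at least $1/n$. The event
$$\mathcal B=\mathcal A\cap\Big\{e^{\varphi_i}\ge\frac{\ell}{2k}e^{-I}\text{ for all }i\Big\}$$
therefore has probability at least $\Pr[\mathcal A]/n$.

Run any algorithm on $(S,V)$. On $\mathcal B$ it must reject a positive award. So there is a fixed $i$ such that, with probability at least $\Pr[\mathcal A]/n^2$, the event $\mathcal B$ holds and the $i$-th award is positive and rejected.

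With the same coins, the algorithm also rejects this award on the $i$-th hybrid. There, at most $\ell-1$ awards are larger. Positive awards are distinct integers, so the regret is at least $1$. By (3), the expected regret under $P_{i/n}$ is at least
$$\frac{\ell}{2k}e^{-I}\cdot\frac{\Pr[\mathcal A]}{n^2}.$$
The prophet earns at most $\ell n$. The loss is therefore at least $ce^{-I}k^{-5/2}n^{-3}\ge ck^{-9}e^{-I}$. ∎

### 2.2 Algorithm Based on Reserved Slots

The next algorithm has a second integer parameter $p\ge0$. For $0\le i<p$, *class $i$* consists of the awards with rank in $[2^i-1,\,2^{i+1}-1)$. Other awards have no class.

> **Algorithm $\mathtt{ALG}^{t,p}$.**
> - **Offline:** Reserve $c_i=2^i+\lceil2^{(p+i)/4}\rceil$ slots for each class $i<p$. The other $k-\sum_ic_i$ slots form a common pool.
> - **Online:** Accept an eligible award into a free slot reserved for its class, if there is one. Failing that, accept it into a free common slot, if there is one. Reject all other awards.

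**Theorem 2.6.** For all $\ell\le k$, some single-sample algorithm has loss at most $Ce^{-I}/\sqrt k$. If $d\le k^{3/4}$, some single-sample algorithm has loss at most $Ce^{-z^2/4}/(\sqrt k+d)$.

We return to the sign sequence of Section 2.1. In the next three lemmas, $t$ is an integer and we assume
$$z\ge1,\qquad\ell+d/4\le t\le k-d/4.\tag{4}$$
Put
$$\lambda=\tfrac12\ln(k/t),\qquad q=\frac{e^{-J(t,k)}}{\lambda\sqrt k}.$$
Then $d/(8k)\le\lambda\le\ln2$. It follows that $\lambda^2\ell\ge1/256$: use $d^2\ge k$ if $\ell\ge k/2$, and $d>k/2$ otherwise.

Let $\eta>0$ be a small absolute constant. Choose the largest $p\ge0$ with $\lambda^22^p\le\eta^2$, or $p=0$ if there is none. In both cases,
$$2^{p+1}>\eta^2/\lambda^2.\tag{5}$$
If $p\ge1$, then $2^p\le256\eta^2\ell$ and $\sum_ic_i=O(2^p)$. So for small $\eta$ we have $2^p\le\ell$, all classes are eligible, and the reserves fit into $k$ slots.

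Let $G_i$ be the size of class $i$. Define its overflow and the total unused reserve by
$$Z_i=(G_i-c_i)^+,\qquad U=\sum_{i<p}(c_i-G_i)^+.$$
Let $T$ be the position of the $(2^p-1)$-th sample in the sorted sequence, with $T=0$ if $p=0$. This is a stopping time for $\xi_1,\xi_2,\dots$. Let $\mathcal F$ be the information revealed up to $T$. It determines $U$ and all the $Z_i$.

**Lemma 2.7.** For a sufficiently small absolute constant $\eta$,
$$\mathbb Ee^{8\lambda U}\le2,\qquad\mathbb Ee^{32\lambda^2T}\le2,\qquad\|Z_i\|_2\le C\lambda2^i .$$

*Proof.* We may assume $p\ge1$. We use the norm $\|X\|_\psi=\inf\{a>0:\mathbb Ee^{|X|/a}\le2\}$. By (1) and Hoeffding's inequality, for integers $s\ge1$ and $y\ge0$,
$$\Pr[|N_s-s|>y]\le2e^{-y^2/(4s+2y)}.$$
For $y\ge\sqrt s$ this is at most $2e^{-y/(6\sqrt s)}$. Thus $\|N_s-s\|_\psi\le C\sqrt s$. Since $G_i=N_{2^{i+1}-1}-N_{2^i-1}$, we obtain $\|G_i-2^i\|_\psi\le C2^{i/2}$.

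Now $U\le\sum_i(\lceil2^{(p+i)/4}\rceil+|G_i-2^i|)$ and $T=2^p-1+N_{2^p-1}$. The triangle inequality gives
$$\|U\|_\psi\le C2^{p/2}\le C\eta/\lambda,\qquad\|T\|_\psi\le C2^p\le C\eta^2/\lambda^2,$$
with $C$ independent of $\eta$. Fixing $\eta$ small enough proves the first two bounds.

If $Z_i>0$, then $G_i-2^i\ge2^{(p+i)/4}$. Hence
$$\mathbb EZ_i^2\le2^{-(p+i)}\,\mathbb E(G_i-2^i)^6\le C2^{2i-p}.$$
The last bound follows from (5). ∎

In every arrival order, exactly $\sum_ic_i-U$ awards take reserved slots. So exactly $(N+U-k)^+$ eligible awards are rejected. Let $\mathcal E=\{N+U>k\}$ be the event that there is such a rejection.

**Lemma 2.8.** Every $\mathcal F$-measurable $Z\ge0$ satisfies $\mathbb E[Z\mathbf 1_{\mathcal E}]\le Cq\|Z\|_2$.

*Proof.* Fix an integer $u\in[0,k]$. Let $L_u$ be the set of positions among the first $t+k-u$ that have no partner among those positions. Then $W_{t+k-u}=\sum_{j\in L_u}\xi_j$. Let $H_u$ be the part of this sum with $j\le T$.

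Given $\mathcal F$, the rest of the sum consists of at most $t+k$ independent fair signs. By (1), (2) and Lemma 2.4,
$$\Pr[N>k-u\mid\mathcal F]\le Cq\,e^{\lambda(u+H_u)}.\tag{6}$$

Each $\xi_j$ with $j\in L_u$ is independent of all earlier signs. Hence $\exp\big(8\lambda\sum_{j\in L_u,\,j\le m}\xi_j-32\lambda^2m\big)$ is a non-negative supermartingale in $m$. Cauchy–Schwarz, optional stopping and Lemma 2.7 give
$$\mathbb Ee^{4\lambda H_u}\le\big(\mathbb Ee^{8\lambda H_u-32\lambda^2T}\big)^{1/2}\big(\mathbb Ee^{32\lambda^2T}\big)^{1/2}\le\sqrt2 .$$

On the event $j\le\lambda U<j+1$, we have $U\le u_j:=\min(k,\lfloor(j+1)/\lambda\rfloor)$. Applying (6) with $u=u_j$ on this event,
$$\mathbb E\big[\Pr[\mathcal E\mid\mathcal F]^2\big]\le Cq^2\sum_{j\ge0}e^{2(j+1)}\Pr[\lambda U\ge j]^{1/2}\big(\mathbb Ee^{4\lambda H_{u_j}}\big)^{1/2}\le Cq^2 .$$
The last step uses $\Pr[\lambda U\ge j]\le2e^{-8j}$. Finally, apply Cauchy–Schwarz to $\mathbb E[Z\Pr[\mathcal E\mid\mathcal F]]$. ∎

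**Lemma 2.9.** The loss of $\mathtt{ALG}^{t,p}$ is at most
$$\frac C{\sqrt k}\big(e^{-J(t,k)}+e^{-J(t,\ell)}\big).$$
If $\ell\ge k/2$, the second term in parentheses may be divided by $z^2$.

*Proof.* We verify the two hypotheses of Lemma 2.3. By (1), (2) and Lemma 2.4,
$$\mathbb E(N-k)^+=\sum_{y\ge0}\Pr[N>k+y]\le Cq\sum_{y\ge0}(e^{-\lambda}\cosh\lambda)^y\le Cq/\lambda .$$
For every $m$, we have $R_m\le(N-k)^++U\mathbf 1_{\mathcal E}$. Lemma 2.7 gives $\|U\|_2\le C/\lambda$, so $\mathbb ER_m\le Cq/\lambda$ by Lemma 2.8.

If $m\ge2^p$, then $\min(\ell,m)\ge c/\lambda^2$ by (5) and $\lambda^2\ell\ge1/256$. Thus $\mathbb ER_m\le Cq\lambda\min(\ell,m)$.

If $m<2^p$, then $m\le\ell$, and every award among the first $m$ entries belongs to a class $i$ with $2^i\le m$. At most $Z_i\mathbf 1_{\mathcal E}$ awards of class $i$ are rejected. Therefore
$$\mathbb ER_m\le Cq\sum_{2^i\le m}\|Z_i\|_2\le Cq\lambda m .$$
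So we may take $\delta=Cq\lambda=Ce^{-J(t,k)}/\sqrt k$.

For the second hypothesis, let $\mu=\frac12\ln(t/\ell)$. For $1\le y\le\ell$, Lemma 2.4 with $m=t+\ell$ gives $\Pr[N\le\ell-y]\le e^{-J(t,\ell)-\mu y}$. Summing over $y$,
$$\frac{\mathbb E(\ell-N)^+}{\ell}\le\frac{e^{-J(t,\ell)}}{\ell(e^\mu-1)}=\frac{e^{-J(t,\ell)}}{\sqrt\ell(\sqrt t-\sqrt\ell)}\le\frac{4e^{-J(t,\ell)}}{z\sqrt\ell}.$$
The last step uses (4) and concavity of the square root. Since $z,\sqrt\ell\ge1$, we have $z\sqrt\ell\ge(z+\sqrt\ell)/2=\sqrt k/2$. This proves the general bound.

If $\ell\ge k/2$, then $d/(8k)\le\mu\le1$. The second part of Lemma 2.4 improves the last display by a factor $C/(\mu\sqrt k)\le C/z$, giving $Ce^{-J(t,\ell)}/(z^2\sqrt k)$. ∎

*Proof of Theorem 2.6.* Let $z_0$ be a large absolute constant, and first suppose $z\ge z_0$. By Lemma 2.1, $t=\lceil\tau\rceil$ satisfies (4). We have $J(t,\ell)\ge I$. Also $J(t,k)\ge I-1$, because $|\partial_aJ(a,k)|\le\ln(5/2)$ on $[k/4,k]$. Lemma 2.9 gives the first claim.

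If also $d\le k^{3/4}$, choose instead
$$t=\Big\lceil\Big(\sqrt\ell+\frac z2-\frac{\ln z}z\Big)^2\Big\rceil.\tag{7}$$
As $z\to\infty$, uniformly in this range, $\ell/k\to1$ and $(t-\ell)/d\to1/2$. Thus (4) holds and $\ell\ge k/2$. By Lemma 2.1,
$$e^{-J(t,k)}=\Theta\big(e^{-z^2/4}/z\big),\qquad e^{-J(t,\ell)}=\Theta\big(z\,e^{-z^2/4}\big).\tag{8}$$
Lemma 2.9 bounds the loss by $Ce^{-z^2/4}/(z\sqrt k)$, which gives the second claim.

If $z<z_0$, then $I=O(1)$, and both claims ask for loss $O(1/\sqrt k)$. This is trivial for bounded $k$. Otherwise, run the algorithm of the first claim with $\ell'=\lfloor(\sqrt k-z_0)^2\rfloor\le\ell$ in place of $\ell$. The result follows from $\mathrm{top}^{\ell}\ge\mathrm{top}^{\ell'}\ge(\ell'/\ell)\,\mathrm{top}^\ell$ and $\ell'/\ell\ge1-O(1/\sqrt k)$. ∎

The second bound of Theorem 2.6 is optimal up to its constant.

**Theorem 2.10.** If $d\le k^{3/4}$, then $\varepsilon^*(\ell,k)\ge ce^{-z^2/4}/(\sqrt k+d)$.

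*Proof.* It suffices to treat $z\ge z_0$ for a large absolute constant $z_0$. Indeed, if $z<z_0$ and $\ell$ is large, we increase $k$ to $\lceil(\sqrt\ell+z_0)^2\rceil$ and use monotonicity. Theorem 2.5 covers the finitely many remaining pairs. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $z_0\to\infty$.

Use the Poisson instances of Section 2.1, with $t$ given by (7). Put $g=k/d$ and $\omega=e^{-z^2/4}$. Then
$$g\ge k^{1/4},\qquad z\le\frac{\sqrt k}g\le2z .$$
Each of $\alpha_k,-\beta_k,-\alpha_\ell,\beta_\ell$ equals $(1+o(1))/(4g)$. Also $\alpha_b+\beta_b=\ln\frac{(t+b)^2}{4tb}\ge0$ for $b\in\{\ell,k\}$.

*The values.* Set
$$x_0=10/\sqrt k,\qquad x_1=2d/k,\qquad w=g^2/k,\qquad r_j=(2^j-1)w\quad(j\ge0).$$
Note that $x_0<x_1=o(1)$. There are three phases.

- Phase 0 is $[0,x_0]$, with value $1$.
- Phase 1 is $(x_0,x_1]$, with value $2$.
- Phase 2 is $(x_1,1]$. Its intersection with $(1-r_{j+1},1-r_j]$ is *window $j$*, with value $2+4^{-j}/w$. We consider only non-empty windows.

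Under each $P_x$ the rate is at most $k$, so the prophet's expected payoff is at most $2\ell+\sum_jk2^jw\cdot4^{-j}/w\le4k$. It therefore suffices to find, for every algorithm, an $x$ such that the expected regret under $P_x$ is at least $cg\omega$.

Choose cells that refine the phases and windows. Call an award point *kept* if it is the first in its cell and the algorithm accepts that cell. Otherwise call it *skipped*. At most $k$ points are kept.

We compute regret as though the prophet could use every point as a separate award. This overstates the regret by at most the largest value times the number of points that are not first in their cells. The expectation of this error tends to zero as the cells shrink, uniformly over algorithms and $x$, so we may ignore it.

If $n(u)$ award points have value at least $u$, and $n'(u)$ of these are kept, the regret is
$$\int_0^\infty\big[\min(\ell,n(u))-\min(\ell,n'(u))\big]\,du.\tag{9}$$
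The integrand is non-negative.

*Three events.* Write
$$\hat S(x)=S[0,x]-tx,\qquad\hat V(x)=V[0,x]-kx,\qquad X(x)=V(x,1]-\ell(1-x),\qquad y=\hat S(1).$$
Then (3) becomes
$$\Phi_x=-xJ(t,k)-(1-x)J(t,\ell)+\alpha_k\hat S(x)+\beta_k\hat V(x)+\alpha_\ell\big(y-\hat S(x)\big)+\beta_\ell X(x).\tag{10}$$
Define
$$\mathcal G_0=\{0\le y\le\sqrt k,\ \ |\hat S(x_0)|,|\hat V(x_0)|\le100g\},\qquad\mathcal G_1=\mathcal G_0\cap\{|\hat S(x_1)|,|\hat V(x_1)|\le\sqrt k\}.$$
Under $Q_1$, the central limit theorem gives $\Pr[0\le y\le\sqrt k]\ge0.34-o(1)$. The variances at $x_0$ are at most $10\sqrt k\le10g^2$, and those at $x_1$ are at most $2d=o(k)$. Chebyshev's inequality gives $Q_1(\mathcal G_1)\ge0.3$.

Let $K_i$ be the number of points skipped in phase $i$. At least one of the following events has $Q_1$-probability at least $0.1$:
$$\mathcal E_0=\mathcal G_0\cap\{K_0\ge y+g\},\qquad\mathcal E_1=\mathcal G_1\cap\{K_1\ge g\},\qquad\mathcal E_2=\mathcal G_1\cap\{K_0+K_1\le y+2g\}.$$

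We will use a consequence of Stirling's formula. A Poisson variable with mean in $[k/2,k]$ takes each integer value within $6\sqrt k$ of its mean with probability at least $c/\sqrt k$. In particular, an interval of length $g$ in this range has probability at least $c/z$.

*Case 0: $Q_1(\mathcal E_0)\ge0.1$.* This event depends only on $S$, the algorithm's coins, and the awards up to $x_0$. So it has the same probability under $Q_{x_0}$. Under that law, require in addition that
$$\ell+y-g\le V[0,1]\le\ell+y .$$
We have $V[0,1]=\ell+dx_0+\hat V(x_0)+X(x_0)$, and $dx_0\le10g$ because $d\le k^{3/4}$. The requirement thus places $X(x_0)$ in an interval of length $g$ within $O(g)$ of $y$. Its conditional probability is at least $c/z$.

When it holds, the algorithm keeps at most $V[0,1]-K_0\le\min(\ell,V[0,1])-g$ points. The levels $u\in(0,1]$ in (9) give regret at least $g$.

Next, $x_0J(t,k)=O(z^2/\sqrt k)=O(1)$ and $(\alpha_\ell+\beta_\ell)y\ge0$. So (10) gives $\Phi_{x_0}\ge-J(t,\ell)-O(1)$. By (8), the expected regret under $P_{x_0}$ is at least
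$$\frac cz\cdot g\cdot e^{-J(t,\ell)}\ge cg\omega .$$

*Case 1: $Q_1(\mathcal E_1)\ge0.1$.* This event has the same probability under $Q_{x_1}$. Under that law, require in addition that $5\sqrt k\le X(x_1)\le6\sqrt k$. This has conditional probability at least $c$. Since $dx_1\le2\sqrt k$, we then have
$$V[0,1]=\ell+dx_1+\hat V(x_1)+X(x_1)\le\ell+9\sqrt k,\qquad V[0,x_0]\ge10\sqrt k-100g\ge9\sqrt k .$$
Hence at most $\ell$ points have value at least $2$. The levels $u\in(1,2]$ in (9) give regret at least $K_1\ge g$.

The last four terms of (10) sum to at least
$$(-1-1-2+5-o(1))\frac{\sqrt k}{4g}\ge\frac z5 .$$
By (8), $e^{\Phi_{x_1}}\ge c\omega e^{z/5}/z\ge c\omega$. The expected regret under $P_{x_1}$ is at least $cg\omega$.

*Case 2: $Q_1(\mathcal E_2)\ge0.1$.* Let $M=V(x_1,1]$ and
$$\mathcal H=\mathcal E_2\cap\{k+y+3g\le V[0,1]\le k+y+4g\}.$$
The added condition places $M$ in an interval of length $g$ within $3\sqrt k$ of its mean $k-2d$. Thus $Q_1(\mathcal H)\ge c/z$. On $\mathcal H$ we have
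$$K_2\ge g,\qquad M\le\ell,\qquad\Phi_1\ge-J(t,k)-O(1).\tag{11}$$
These follow, respectively, from the capacity $k$, from $d\ge3\sqrt k$, and from (10) with $(\alpha_k+\beta_k)y\ge0$.

Let $K^{(j)}$ count the points skipped in window $j$. Whenever $M\le\ell$, the levels $u>2$ in (9) give regret at least $\sum_jK^{(j)}4^{-j}/w$. We estimate each term by its own change of measure.

Let $M_j=V(1-r_j,1]$. Starting from $Q_1$, retain each of these $M_j$ points independently with probability $(k+t)/(2k)$. This gives the awards in $(1-r_j,1]$ their $P_1$ rate. It leaves $K^{(j)}$ unchanged and does not increase $M$. In terms of the configuration before thinning, the log-density of $P_1$ with respect to the thinned law is
$$\Psi_j=\Phi_1-\beta_kM_j-\tfrac12(k-t)r_j .$$
It follows that
$$\mathbb E_{P_1}\big[K^{(j)}\mathbf 1_{M\le\ell}\big]\ge\mathbb E_{Q_1}\big[K^{(j)}\mathbf 1_{M\le\ell}\,e^{\Psi_j}\big].\tag{12}$$

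Put $a=(k-t)/(2k)=(1+o(1))/(4g)$. Then $|\beta_k|=-\ln(1-a)\ge a+a^2/2$. Since $kr_j=(2^j-1)g^2$,
$$\Psi_j-\Phi_1=|\beta_k|(M_j-kr_j)+kr_j(|\beta_k|-a)\ge|\beta_k|(M_j-kr_j)+\frac{2^j-1}{33}.\tag{13}$$

Under $Q_1$, condition on $S$, the coins, the awards up to $x_1$, and $M$, with $\mathcal H$ holding. Then $M_j$ is binomial with parameters $M$ and $r_j/(1-x_1)$. Its mean is at least $kr_j-4\sqrt k\,r_j\ge kr_j-o(1)2^jg$. Its variance is at most $2kr_j\le2^{j+1}g^2$.

By Chebyshev's inequality, the probability that some $M_j$ is more than $4\cdot2^{3j/4}g$ below its mean is at most $\frac18\sum_{j\ge0}2^{-j/2}<\frac12$. If no $M_j$ is this low, (11) and (13) give, for every $j$,
$$e^{\Psi_j}\ge c\,e^{-J(t,k)}\exp\Big(\big(\tfrac1{33}-o(1)\big)2^j-2\cdot2^{3j/4}\Big)\ge c\,4^je^{-J(t,k)} .$$

Multiply (12) by $4^{-j}/w$ and sum over $j$. On $\mathcal H$ we have $\sum_jK^{(j)}=K_2\ge g$. Using $1/w\ge z^2$ and (8), the expected regret under $P_1$ is at least
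$$\frac cw\,e^{-J(t,k)}\cdot g\cdot Q_1(\mathcal H)\ge c\,z^2\cdot\frac\omega z\cdot\frac gz=cg\omega .$$

In all three cases the loss is at least $cg\omega/k=c\omega/d$. ∎

Combining the theorems gives the following description of the optimal loss.

**Corollary 2.11.**

1. Uniformly over $1\le\ell\le k$,
$$\ln\frac1{\varepsilon^*(\ell,k)}=I+\tfrac12\ln k+O\big(\ln(2+I)\big).$$
2. If $\ell=o(k)$, then $\varepsilon^*(\ell,k)=2^{-(\gamma+o(1))k}$, where $\gamma=0.2938\ldots$ solves $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$.
3. Let $\varepsilon=e^{-L}/\sqrt\ell$, where $L\to\infty$ and $L=o(\ell)$. The least $k$ with $\varepsilon^*(\ell,k)\le\varepsilon$ is $\ell+(4+o(1))\sqrt{\ell L}$.

*Proof.* For $d\le k^{3/4}$, the first part follows from Theorems 2.6 and 2.10 and $I=z^2/4+O(1)$. For larger $d$ we have $I\ge\sqrt k/16$, so $\ln k=O(\ln(2+I))$, and Theorems 2.5 and 2.6 suffice.

For the second part, the max–min formula in the proof of Lemma 2.1 shows that $I$ is homogeneous and extends continuously to $\ell=0$. The equation $J(\gamma,0)=J(\gamma,1)$ is the stated one, and $J(\gamma,0)=\gamma\ln2$.

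For the third part, Lemma 2.1 gives $I=(1+o(1))d^2/(16\ell)$ when $d=o(\ell)$. Apply the first part at $d=\lceil(4\pm\delta)\sqrt{\ell L}\rceil$ for any fixed small $\delta>0$, and use monotonicity in $k$. ∎

## 3 Implications to Mechanism Design

Consider a seller with $\ell$ identical items and unit-demand buyers with independent values. Ezra, Feldman and Nehama [7, Section 4] turn a single-threshold algorithm into a two-phase mechanism. The first $k$ buyers above the threshold receive tickets. The items are then sold to ticket holders by VCG, with the threshold as the reserve price. They prove that this mechanism is truthful and that its welfare guarantee is the algorithm's competitive ratio. Applying this to Theorem 2.2 and using Lemma 2.1 gives the following.

**Corollary 3.1.** Given one sample from each buyer's distribution, there is a truthful two-phase mechanism with $k$ tickets whose expected welfare is at least a fraction
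$$1-4e^{-I(\ell,k)}\ \ge\ 1-4e^{-(k-\ell)^2/(16k)}$$
of the expected optimal welfare.

Any truthful single-sample mechanism that issues at most $k$ tickets online and serves only ticket holders defines an $\ell$-out-of-$k$ algorithm. By Theorem 2.5, no such mechanism can reduce the worst-case loss $4e^{-I}$ by more than a factor polynomial in $k$.
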